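\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sep}{\mathrm{sep}}

\begin{document}

\title{A Distributed Online Algorithm That Matches the Offline Cost of Energy Sharing on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electric vehicle (EV) charging stations that share energy must act without forecasts and after only a few rounds of communication. This paper determines how much storage makes up for both restrictions. We consider any network of $n$ stations with lossless batteries of sizes $B_i$, line limits totalling $C_i$ at station $i$, and $k$ rounds of neighbor communication per slot. Supply and demand are arbitrary, and marginal prices vary arbitrarily within a fixed finite set. We give a distributed online algorithm whose cost, on every input, exceeds the centralized offline optimum by at most a constant independent of the horizon. It uses batteries of size $O((B_i+C_i/k)\log n)$ and lines enlarged by a factor $O(\log n)$. Both battery terms are proved necessary, however much the lines are enlarged. A second algorithm gives the same cost guarantee with lines enlarged only by $1+\varepsilon$ and a battery factor that is polylogarithmic for fixed $\varepsilon$. Both algorithms work with a single round per slot.
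\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{charging} station with photovoltaic (PV) panels can cover a mismatch between supply and demand from its battery, from its neighbors, or from the main grid. The best choice depends on future inputs and on the state of distant stations. In real time, neither is known.

The usual response to the first difficulty is Lyapunov optimization~\cite{neely}, and to the second the alternating direction method of multipliers (ADMM). Qin \emph{et al.}~\cite{qin} combined them for storage networks. Yan and Chen~\cite{yan} did so for charging stations. They observed that ADMM may not converge within a slot, and stopped it after a fixed number of iterations. The optimality gaps proved in these works assume independent and identically distributed (i.i.d.) inputs, and the bounds are positive for every finite battery. They also assume that each slot's problem is solved exactly, so they do not cover the truncated algorithm. The trade-off between storage and transmission was studied in~\cite{kanoria} for centralized control of lattices with i.i.d.\ inputs. The recent regret bounds of~\cite{asgari,stars} concern a single storage device.

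Arbitrary inputs and local control have been treated together in packet routing. On general graphs, local balancing keeps queues bounded whenever the traffic is feasible~\cite{awerbuch,akk}, but the bounds grow at least polynomially with the network size. The closest results to ours are for a single destination on a path or a tree, where local forwarding needs buffers logarithmic in $n$~\cite{dobrev,psr17,psr19}. For that model, which has fixed directed routes and no prices, general topologies are listed as an open challenge in~\cite{miller}.

This leaves a basic question. Can stations with no forecasts and a fixed communication budget do as well as a central operator who knows the future, and how much storage does it take? This paper makes three contributions.
\begin{enumerate}
\item On every network and every input, $k$ rounds per slot suffice to match the offline cost, using batteries $O(Q(B_i+C_i/k)\log n)$ and lines enlarged by $O(\log n)$. Here $Q+1$ is the number of marginal price values (Theorem~\ref{thm:main}(a)).
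\item The line factor can be reduced to $1+\varepsilon$ with a polylogarithmic battery factor (Theorem~\ref{thm:main}(b)). With unchanged lines, the stations then collect a fraction $1-\varepsilon$ of the offline gain from sharing.
\item For fixed $Q$, the battery size in the first result is optimal. Lack of foresight forces the term $B_i\log n$, and limited communication forces the term $(C_i/k)\log n$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Several tools are borrowed. We use the random partitions of~\cite{frt} and R\"acke's duality between stretch and congestion~\cite{racke}. Routes in R\"acke's decomposition of a time-expanded network may run backward in time, so our main construction replaces them by routes that move forward at one hop per round. It is related to the use of tree embeddings for matching with delays~\cite{ack}, where waiting costs the same everywhere. The exponential potential in Appendix~\ref{app:route} is an online form of Sherman's~\cite{sherman}. The lower bounds adapt the halving arguments of~\cite{anr} and~\cite{dobrev,psr17}.

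\section{Mathematical Formulation}\label{sec:model}
\subsection{System Overview}
The stations form a connected graph $(\I,\mathcal{E})$ with $n=|\I|\ge2$. Line $e=ij$ can carry $C_e>0$ units of energy per slot in either direction. We write $C_i=\sum_{e\ni i}C_e$, and likewise for other line limits. For a vector $v$ and an index set $S$, let $v(S)$ be the sum of $v$ over $S$. Let $y_+=\max\{y,0\}$. Constants in $O(\cdot)$ are absolute.

\subsection{Modelling of Charging Station}
\subsubsection{Sharing and Storage}
In slot $t\ge1$, station $i$ imports $f_{ij}(t)=-f_{ji}(t)$ from neighbor $j$. Its \emph{injection} $x_i(t)$ is PV output plus net grid purchase minus served demand. Its battery level, measured from the midpoint, satisfies $b_i(0)=0$ and
\begin{equation}\label{eq:dyn}
b_i(t)=b_i(t-1)+x_i(t)+\sum_j f_{ij}(t).
\end{equation}
A schedule is \emph{$(B,C)$-feasible} if $|b_i(t)|\le B_i$ and $|f_{ij}(t)|\le C_{ij}$ throughout, where $B_i\ge0$. An injection sequence is $(B,C)$-feasible if, for each horizon, some flows complete it to such a schedule.

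\subsubsection{Operating Cost}
Let $g_{i,t}(x)$ be the least cost of grid trading and demand shedding that yields injection $x$. In~\cite{yan}, this function is convex, with slopes between the selling and buying prices. We make one assumption.

\noindent\textbf{A1}: Each $g_{i,t}:\mathbb{R}\to\mathbb{R}$ is convex and piecewise linear, with slopes in a known set $\{\theta_0<\dots<\theta_Q\}$, $Q\ge1$.

The functions may otherwise vary arbitrarily across stations and slots. Fixed tariffs with inelastic demand give $Q=1$. Continuous slopes are discussed in Section~\ref{sec:scope}.

\subsection{Offline Optimization and Communication Model}
The benchmark is a central operator who knows all inputs:
\[
\mathbf{P1}:\quad \OPT_T(B,C)=\min\sum_{t\le T}\sum_i g_{i,t}(x_i(t)),
\]
where the minimum is over $(B,C)$-feasible schedules.

In a \emph{$k$-round algorithm}, the network and its limits are known in advance. Station $i$ learns $g_{i,t}$ at the start of slot $t$. Neighbors then exchange messages for $k\ge1$ synchronous rounds. Finally, each station fixes its injection and flows, and the two ends of each line must agree. Message length and local computation are unrestricted. The quantity that governs our results is
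\[
M_i=B_i+C_i/k .
\]

\section{Online Algorithm}\label{sec:online}
This section removes prices from the problem. What remains is to balance a given injection sequence while buying as little as possible.

\subsection{Problem Modification}
Split each slot into $k$ rounds, with line limits $c_e=C_e/k$ and cost functions $x\mapsto g_{i,t}(kx)/k$. An offline schedule spread evenly over the rounds is $(B,c)$-feasible and has the same cost. Conversely, adding up the decisions of $k$ rounds gives a decision for the slot that, by convexity, costs no more. It therefore suffices to design one-round algorithms. In Sections~\ref{sec:online} and~\ref{sec:dist}, $t$ counts rounds and $M_i=B_i+c_i$.

Every $(B,c)$-feasible sequence has $|x_i(t)|\le X_i:=2B_i+c_i$. By A1, there are breakpoints $-X_i\le a_i^1(t)\le\dots\le a_i^Q(t)\le X_i$ and a constant $g^0_{i,t}$ such that
\begin{equation}\label{eq:layers}
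g_{i,t}(x)\le g^0_{i,t}+\theta_0x+\sum_{q=1}^Q(\theta_q-\theta_{q-1})\big(x-a_i^q(t)\big)_+ ,
\end{equation}
with equality for $|x|\le X_i$. The inequality holds outside this interval because the right side has the extreme slopes $\theta_0$ and $\theta_Q$ there.

A \emph{balancing rule with limits $(\tilde B,\tilde c)$} is a one-round algorithm that receives a number $a_i(t)$ at each station in each round. It outputs purchases $d_i^+(t)\ge0$, sales $d_i^-(t)\ge0$, and flows that make $a+d^+-d^-$ a $(\tilde B,\tilde c)$-feasible schedule. For every $T$ and every $(B,c)$-feasible $x^*$, it must satisfy
\begin{equation}\label{eq:rule}
\sum_{t\le T}\sum_i d_i^+(t)\le\sum_{t\le T}\sum_i\big(x_i^*(t)-a_i(t)\big)_+ .
\end{equation}

\subsection{Battery Bands as Prices}
Given a balancing rule, set
\[
\Gamma_i=\tilde B_i+\tilde c_i+X_i,\qquad \hat B_i=2Q\Gamma_i .
\]
Divide $[-\hat B_i,\hat B_i]$ into $Q$ bands of width $4\Gamma_i$, numbered from the top. As in Lyapunov optimization, an emptier battery accepts a higher price. Algorithm~\ref{alg} sends energy toward the emptier band. Between stations in the same band, it follows a simulated copy of the balancing rule.

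\begin{algorithm}[ht]
\caption{Round $t$ at Station $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $q_i$ be a band containing the level $\hat b_i(t-1)$.
\STATE For each $q$, simulate one round of the balancing rule on input $a^q$, obtaining flows $f^q$. Include $q_i$ in the messages.
\STATE For each neighbor $j$, set $\hat f_{ij}=\tilde c_{ij}$ if $q_i>q_j$, $\hat f_{ij}=-\tilde c_{ij}$ if $q_i<q_j$, and $\hat f_{ij}=f^{q_i}_{ij}$ if $q_i=q_j$.
\STATE Let $\hat x_i(t)$ be the value nearest to $a_i^{q_i}(t)$ for which $|\hat b_i(t)|\le\hat B_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Feasibility Guarantee and Performance Analysis}
\begin{proposition}\label{prop:price}
Algorithm~\ref{alg} is $(\hat B,\tilde c)$-feasible. For every input and every $T$, its cost is at most
\[
\OPT_T(B,c)+(\theta_Q-\theta_0+2|\theta_0|)\sum_i\hat B_i .
\]
\end{proposition}
The proof is in Appendix~\ref{app:price}. It remains to construct balancing rules with small limits.

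\section{Distributed Implementation}\label{sec:dist}
\subsection{Space-Time Formulation}
Call a pair $z=(i,t)$, $t\in\mathbb{Z}$, a \emph{packet} born at station $i$ in round $t$. A \emph{line link} of capacity $c_{ij}$ joins $(i,t)$ to $(j,t)$. A \emph{storage link} of capacity $B_i$ joins $(i,t)$ to $(i,t+1)$. Both links are \emph{based} at round $t$.

For a finite set $S$ of packets born in rounds $t\ge1$, let $\kappa(S)$ be the capacity of the links from $S$ to other packets with $t\ge1$. By Gale's feasibility theorem~\cite{gale}, a sequence $x$ is $(B,c)$-feasible up to round $T$ if and only if
\begin{equation}\label{eq:cut}
|x(S)|\le\kappa(S)\quad\text{for all }S\subseteq\I\times\{1,\dots,T\}.
\end{equation}

A \emph{plan} gives each packet an infinite walk, starting where and when it is born. In each round the walk takes one step, either staying in place or crossing a line. Two packets are \emph{merged} at round $s$ if both are born by then and their walks agree from round $s$ on. Among the packets born in rounds $1,\dots,s$, the classes of merged packets are the \emph{parcels} of round $s$. Each consists of some parcels of round $s-1$, its \emph{children}, and at most one new packet.

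A random plan is \emph{stationary} if it takes finitely many values and its law is invariant under time shifts. Plans do not depend on the inputs. To \emph{average} a rule over a random plan means to simulate it for every value of the plan and implement the expected decisions. The resulting algorithm is deterministic.

Given weights $\ell_e\ge0$ and $h_i>0$, a step from $i$ to $j$ has length $h_j+\ell_{ij}$, where $\ell_{ii}=0$. For a link, let $\sep$ be the total length of the steps its two packets take before they are merged.

\begin{proposition}\label{prop:plan}
There is $\alpha=O(\log n)$, depending only on $n$, such that for all weights some stationary random plan has
\begin{align*}
\E\,\sep&\le\alpha(\ell_{ij}+h_i+h_j)&&\text{for each link of line }ij,\\
\E\,\sep&\le\alpha h_i&&\text{for each storage link at }i.
\end{align*}
\end{proposition}
The proof is in Appendix~\ref{app:plan}. We take $\alpha\ge1+\ln n$.

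\subsection{Balancing With Logarithmic Enlargement}
In the \emph{parcel rule}, each parcel $S$ carries a signed amount of energy $y_S$. The station holding $S$ adds the amounts of its children and the input of its new packet, if there is one. It buys or sells just enough to bring this sum into $[-\kappa(S),\kappa(S)]$. The result is $y_S$, which moves with the parcel.

\begin{proposition}\label{prop:parcel}
Averaged over a suitable stationary random plan, the parcel rule is a balancing rule with limits $(2\alpha M,2\alpha c)$. It never buys or sells if its input is $(B,c)$-feasible.
\end{proposition}
The proof is in Appendix~\ref{app:parcel}.

\subsection{Balancing With Nearly Unchanged Lines}
To spare the lines, we separate trading from routing. For trading, parcels carry only information. They detect violations of~\eqref{eq:cut} and report corrections to the stations concerned.

\begin{proposition}\label{prop:trade}
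A one-round algorithm can choose $d^+$ and $d^-$ so that~\eqref{eq:rule} holds and the sequence $a+d^+-d^-$ is $(9\alpha M,c)$-feasible. Station $i$ knows $d_i^\pm(t)$ before the messages of round $t$ are sent.
\end{proposition}

This guarantees that suitable flows exist, but they may depend on the future. The next result finds flows online. For $0<\varepsilon\le1$, let
\begin{equation}\label{eq:L}
L=\log_2\Big(\frac{n}{\varepsilon}\cdot\frac{\max_i(kB_i+C_i)}{\min_eC_e}\Big).
\end{equation}

\begin{proposition}\label{prop:route}
Given any $(9\alpha M,c)$-feasible injection sequence, revealed round by round, a one-round algorithm can choose flows that make the schedule $(O(L^9/\varepsilon)M,(1+\varepsilon)c)$-feasible.
\end{proposition}
The proofs are in Appendices~\ref{app:trade} and~\ref{app:route}. Run together, the two algorithms form a balancing rule with the limits of Proposition~\ref{prop:route}.

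\section{Results and Discussion}
\subsection{Comparison With the Offline Optimum}
We now return to slots. Inserting the two balancing rules into Proposition~\ref{prop:price} proves the main result.

\begin{theorem}\label{thm:main}
Assume A1. For every network, every $k\ge1$ and every $0<\varepsilon\le1$, there are deterministic $k$-round algorithms that are $(\hat B,\hat C)$-feasible with, respectively,
\begin{align*}
\text{(a)}\ \ \hat B_i&=O(Q\log n)\,M_i,&\hat C_e&=O(\log n)\,C_e;\\
\text{(b)}\ \ \hat B_i&=O(QL^9/\varepsilon)\,M_i,&\hat C_e&=(1+\varepsilon)\,C_e.
\end{align*}
For every input and every horizon $T$, each has cost at most
\[
\OPT_T(B,C)+(\theta_Q-\theta_0+2|\theta_0|)\sum_i\hat B_i .
\]
\end{theorem}

Thus the long-run average cost is no higher than the offline one. The battery factor in (a) does not depend on the diameter, the degrees, or the spread of the capacities.

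\begin{corollary}
With the original lines and batteries $O(QL^9/\varepsilon)M_i$, a $k$-round algorithm has cost at most
\[
\OPT_T(B,C)+\varepsilon\big[\OPT_T(B,0)-\OPT_T(B,C)\big]
\]
plus a constant independent of $T$.
\end{corollary}
\begin{proof}
Apply (b) to the limits $C/(1+\varepsilon)$, and use the convexity of $\OPT_T(B,\cdot)$.
\end{proof}
The bracket is exactly what the offline operator gains from sharing.

\subsection{Necessity of the Extra Storage}
An algorithm \emph{keeps up} if its cost is at most $\OPT_T(B,C)+o(T)$ on every input.

\begin{theorem}\label{thm:lower}
Let $Q=1$, and let $\beta$ bound the battery sizes of a deterministic algorithm that keeps up.
\begin{enumerate}
\item[(a)] For all $D\ge4$ and $\gamma\ge1$, there is a tree with $n=2^{D+1}-1$, $B_i=1$ and $C_i\le1$ on which every online algorithm with line limits $\gamma C$ needs $\beta>(D-3)/4$. This includes centralized algorithms.
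\item[(b)] On a path with $n\ge12k$, $B_i=0$ and all line limits equal to $C$, every $k$-round algorithm needs
\[
\beta>\frac{C}{32k}\Big\lfloor\log_2\frac{n}{6k}\Big\rfloor ,
\]
even if its own lines are unlimited.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Randomization does not help, since taking expected decisions preserves feasibility and does not raise the cost. For fixed $Q$ and, say, $k\le\sqrt n$, the worst-case battery requirement is therefore
\[
\Theta\big((B_i+C_i/k)\log n\big).
\]

\subsection{Scope}\label{sec:scope}
If the slopes fill an interval $[\theta_0,\theta_Q]$, round them to $Q+1$ equally spaced values, keeping the cost of the no-trade injection $a_i(t)$ fixed. This changes $g_{i,t}(x)$ by at most $(\theta_Q-\theta_0)|x-a_i(t)|/(2Q)$. Theorem~\ref{thm:main} then holds with an extra $(\theta_Q-\theta_0)/(2Q)$ per unit traded or shed by the two schedules.

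Our model omits the conversion losses, degradation cost, charging rate limits and time-average shedding constraint of~\cite{yan}. As there, line flows are directly controllable. We count communication rounds and make no claim about computing time or privacy. The constants and the exponent $9$ are not optimized.

\section{Conclusion}
This paper quantifies the storage that replaces foresight and central coordination in energy sharing. For a fixed set of marginal prices, the findings are as follows.

(1) One round of neighbor messages per slot suffices to match the offline cost on every network and every input, after a logarithmic enlargement of batteries and lines.

(2) The battery requirement is $\Theta((B_i+C_i/k)\log n)$ in the worst case. Rounds beyond $\max_iC_i/B_i$ improve this bound only by a constant factor.

(3) With a polylogarithmic battery factor, the lines need almost no enlargement.

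Whether the batteries of Theorem~\ref{thm:main}(a) and the lines of Theorem~\ref{thm:main}(b) suffice together remains open.

\appendices
\section{Proof of Proposition~\ref{prop:price}}\label{app:price}
Feasibility holds by construction. Fix $q$. Let $m_i^q$ be the midpoint of band $q$, and let $b^q$ and $d^{q,\pm}$ be the levels and trades of the $q$th simulation. Define
\[
V(t)=\sum_i\big(m_i^q+b_i^q(t)-\hat b_i(t)\big)_+ .
\]
Let $U$ be the set of stations whose term is positive at round $t$.

In one round $\hat b_i$ moves by at most $X_i+\tilde c_i$, while $|b_i^q|\le\tilde B_i$. A band has half-width $2\Gamma_i$. Hence $q_i>q$ implies $i\in U$, and $q_i<q$ implies $i\notin U$.

If $i\in U$, then $q_i\ge q$ and $\hat b_i(t)<\hat B_i$, so $\hat x_i\ge a_i^{q_i}\ge a_i^q$. If $i\notin U$, then $q_i\le q$ and $\hat b_i(t)>-\hat B_i$, so $\hat x_i\le a_i^q$.

For a line with $i\in U$ and $j\notin U$, we have $q_i\ge q\ge q_j$. Either both bands equal $q$, or $\hat f_{ij}=\tilde c_{ij}$. In both cases $\hat f_{ij}\ge f^q_{ij}$. Flows inside $U$ cancel, so~\eqref{eq:dyn} gives
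\begin{align*}
V(t)-V(t-1)&\le\sum_{i\in U}\big(a_i^q+d_i^{q,+}-\hat x_i\big)\\
&\le\sum_i d_i^{q,+}-\sum_i(\hat x_i-a_i^q)_+ .
\end{align*}
Sum over $t\le T$, and use $V(0)\le\sum_i\hat B_i$ and~\eqref{eq:rule}. For an optimal $x^*$,
\[
\sum_{i,t}(\hat x_i-a_i^q)_+\le\sum_{i,t}(x_i^*-a_i^q)_++\sum_i\hat B_i .
\]
Also $|\sum_{i,t}(\hat x_i-x_i^*)|\le2\sum_i\hat B_i$ by~\eqref{eq:dyn}. Substituting in~\eqref{eq:layers}, which is an equality for $x^*$, proves the claim.\hfill$\square$

\section{Proof of Proposition~\ref{prop:plan}}\label{app:plan}
We use the following theorem of Fakcharoenphol, Rao and Talwar~\cite{frt}.

\emph{FRT theorem.} Every metric $\rho$ on $n$ points has a random sequence of partitions $(\mathcal P_m)_{m\in\mathbb Z}$, each refining the next, with these properties. Parts of $\mathcal P_m$ have diameter at most $2^m$. There is a single part once $2^m$ reaches the diameter of the space. The first level $m(i,j)$ at which distinct points $i,j$ share a part satisfies $\E\,2^{m(i,j)}\le O(\log n)\rho(i,j)$.

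\textbf{Step 1: Hubs.} Round each $h_i$ up to a power of two, which loses a factor of at most $2$. Apply the theorem to the shortest-path metric with line lengths $\ell_{ij}+h_i+h_j$.

Let $N_m(i)$ be the set of stations within distance $2^m$ of the part of $\mathcal P_m$ containing $i$. These sets increase from $\{i\}$ to $\I$. Any two stations of $N_m(i)$ are joined inside it by a path of length at most $3\cdot2^m$: go to the part, cross it, and leave it, each along a shortest path.

The \emph{hub} $w_m=w_m(i)$ is the station of least weight $h$ in $N_m(i)$. Ties are broken by one independent, uniformly random ranking of the stations. Set
\[
P_m=2^{m+3}/h_{w_m},\qquad\text{so that }P_{m+1}\ge2P_m .
\]
Level $m$ is \emph{active} for $i$ if $w_{m+1}\ne w_m$. In that case fix a path from $w_m$ to $w_{m+1}$ inside $N_{m+1}(i)$, of length at most $6\cdot2^m$. Use the same path for all stations in the part of $\mathcal P_m$ containing $i$.

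The first line of this path shows that $h_{w_m}\le6\cdot2^m$, so the power of two $P_m$ is an integer. Every line of the path has length at least $h_{w_{m+1}}$, so it has at most $3P_{m+1}/8$ lines.

\textbf{Step 2: Timetable.} Packet $(i,t)$ takes its active levels in increasing order. At level $m$ it waits at $w_m$ until round
\[
(\lfloor t/P_m\rfloor+3)P_m\in(t+2P_m,\;t+3P_m],
\]
and then follows the fixed path. After the last active level it stays where it is.

This is consistent, because the packet reaches $w_m$ by round $t+2P_m$ for every $m$. Indeed, after an active level $m$ it arrives by round $t+3P_m+3P_{m+1}/8\le t+2P_{m+1}$.

An active level contributes length at most $3P_mh_{w_m}+6\cdot2^m=30\cdot2^m$. Summing over lower levels, the packet reaches $w_m$ with total length at most $30\cdot2^m$.

There are finitely many outcomes, and their timetables have a common period. Shifting time uniformly over this period gives a stationary random plan. Below, $t$ is the shifted time.

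\textbf{Step 3: Line links.} Let $m=m(i,j)$. At round $\lfloor t+2P_m\rfloor$, packets $(i,t)$ and $(j,t)$ are at the same hub $w_m$, and their later timetables coincide. Each has accumulated length at most $30\cdot2^m+2P_mh_{w_m}=46\cdot2^m$. Thus $\sep\le92\cdot2^{m(i,j)}$, and the FRT theorem gives the first bound.

\textbf{Step 4: Storage links.} The departure rounds of $(i,t)$ and $(i,t+1)$ differ at an active level $m$ only if $P_m$ divides $t+1$. Over the random shift, this has probability $1/P_m$. If it occurs at no level, the packets are merged at round $t+1$ and $\sep=h_i$.

Otherwise let $m$ be the highest level where it occurs. The packets are merged at $w_{m+1}$ by round $t+1+2P_{m+1}$. By then each has length at most
\[
60\cdot2^m+(2P_{m+1}+1)h_{w_{m+1}}\le98\cdot2^m .
\]
Since $196\cdot2^m/P_m\le25h_{w_m}$, we obtain
\[
\E\,\sep\le h_i+25\,\E\sum_{m\text{ active}}h_{w_m}.
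\]

The hubs in this sum are distinct, and their weights are powers of two not exceeding $h_i$. Fix the partitions and one such weight. List the stations of that weight in the order in which they enter $N_m(i)$, breaking ties independently of the ranking. The $r$th can be a hub only if it ranks first among the first $r$, which has probability $1/r$. Each weight therefore contributes at most $1+\ln n$ hubs in expectation. The expected sum is at most $2h_i(1+\ln n)$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:parcel}}\label{app:parcel}
\textbf{Step 1: Choice of plan.} Consider finite mixtures of the random plans of Proposition~\ref{prop:plan}. These are stationary. In a given round, for every link whose packets are not yet merged, charge its capacity to each step taken by those packets. Let $A_j$ be the expected charge on steps ending at station $j$, and $A_e$ that on steps crossing line $e$. These loads do not depend on the round, and they are linear under mixing.

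By stationarity, $\sum_jh_jA_j+\sum_e\ell_eA_e$ equals the sum of capacity times $\E\,\sep$ over the links based at one round. For the plan built for these weights, it is at most
\begin{equation}\label{eq:dual}
\alpha\Big(\sum_jh_jM_j+\sum_e\ell_ec_e\Big).
\end{equation}

Some mixture has $A_j<2\alpha M_j$ and $A_e<2\alpha c_e$ for all $j$ and $e$. Otherwise a separating hyperplane would give nonnegative weights, not all zero, for which every mixture has weighted load at least twice~\eqref{eq:dual}. Increasing each $h_j$ slightly and applying Proposition~\ref{prop:plan} contradicts this. Fix such a mixture.

\textbf{Step 2: Feasibility.} For one plan, let $b_j(t)$ be the sum of $y_S$ over the parcels whose step in round $t$ ends at $j$. Let the flow on a line be the net amount carried across it. Then~\eqref{eq:dyn} holds with injection $a+d^+-d^-$.

We have $|y_S|\le\kappa(S)$, and every link counted in $\kappa(S)$ is charged to the step of $S$. After averaging, $|b_j|\le A_j$ and $|f_e|\le A_e$.

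\textbf{Step 3: Purchases.} Fix a plan and a feasible $x^*$. Let $Y_S$ be the amount of parcel $S$ before trading, and $d_S^+$ its purchase. Since $|x^*(S)|\le\kappa(S)$,
\[
d_S^++(x^*(S)-y_S)_+\le(x^*(S)-Y_S)_+ .
\]
Indeed, both sides equal $x^*(S)-Y_S$ if $Y_S<-\kappa(S)$. The left side is zero if $Y_S>\kappa(S)$. Otherwise there is no trade.

The right side is at most the sum of $(x^*(S')-y_{S'})_+$ over the children $S'$, plus $(x_z^*-a_z)_+$ for the new packet $z$. Summing over all parcels of rounds $1,\dots,T$ gives~\eqref{eq:rule}, and averaging preserves it.

If $a$ is feasible, induction using~\eqref{eq:cut} gives $Y_S=y_S=a(S)$, so there are no trades.\hfill$\square$

\section{Proof of Proposition~\ref{prop:trade}}\label{app:trade}
Every cut function $\phi$ of an undirected graph satisfies
\begin{align}
\phi(S\cup U)+\phi(S\cap U)&\le\phi(S)+\phi(U),\label{eq:sub}\\
\phi(S\setminus U)+\phi(U\setminus S)&\le\phi(S)+\phi(U),\label{eq:posi}
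\end{align}
as one checks edge by edge.

Take the random plan of Proposition~\ref{prop:plan} with $\ell=0$ and $h=1$. If a link based at round $t$ has its packets first merged at round $t+D$, then $D\le\sep$, so $\E D\le2\alpha$. We describe the rule for one value of the plan and then average. Only packets born in rounds $t\ge1$ are used.

\textbf{Step 1: Corrections.} Each parcel carries a current value $v_z$ for each of its packets, initially $a_z$. Links are \emph{closed} one at a time, in the round in which their packets become merged. Define
\[
\kappa'(S)=\kappa(S)+2\,(\text{capacity of unclosed links inside }S).
\]
This is the cut function obtained by replacing each unclosed link with two links from its ends to an outside vertex. We maintain
\begin{equation}\label{eq:inv}
|v(S)|\le\kappa'(S)\quad\text{for every subset $S$ of a parcel.}
\end{equation}

A new packet $z$ is first \emph{corrected} by moving $v_z$ to the nearest point of $[-\kappa(\{z\}),\kappa(\{z\})]$. Joining it with arriving parcels, or joining those parcels with each other, preserves~\eqref{eq:inv}. This is because $\kappa'$ is additive over sets with no closed link between them.

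When a link is closed, let $z$ be its earlier packet if it is a storage link, and its packet at a fixed end of the line otherwise. Only sets containing $z$ can now violate~\eqref{eq:inv}. Correct $v_z$ by the smallest change that restores~\eqref{eq:inv}.

Such a change exists. Each set $S\ni z$ restricts $v_z$ to an interval. For $S,U\ni z$, the sets $S\setminus U$ and $U\setminus S$ satisfy~\eqref{eq:inv}. By~\eqref{eq:posi}, $|v(S)-v(U)|\le\kappa'(S)+\kappa'(U)$. The intervals thus meet pairwise, and so have a common point. The size of the change is the largest violation, which is at most twice the capacity of the link.

\textbf{Step 2: Execution.} A correction of $z=(i,t)$ is executed at station $i$, as a purchase if it is positive and a sale otherwise. The correction at birth is executed at once. A correction for a link is decided in round $t+D$ within $D$ hops of $i$. It is sent back and executed at the start of round $t+2D$.

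Every link is eventually closed, so the final values $v$ satisfy~\eqref{eq:cut}. Their average over the plan is therefore $(B,c)$-feasible. Its cumulative injection at station $i$ up to round $s$ differs from the executed one only by the pending corrections.

For the links of one line or one battery, stationarity gives
\[
\sum_{t\le s}\Pr(t+2D>s)\le2\E D\le4\alpha .
\]
The averaged pending amount is thus at most $8\alpha M_i$ in absolute value. Using the same flows, the executed sequence is $(9\alpha M,c)$-feasible.

\textbf{Step 3: Purchases.} Fix $T$ and a plan, and take the corrections decided by round $T$ one at a time. For $U\subseteq\I\times\{1,\dots,T\}$, define
\[
F(U)=-v(U)-\kappa(U),\qquad \Phi=\max_UF(U)\ge0,
\]
where unborn packets have their initial values. By~\eqref{eq:cut}, the initial $\Phi$ is at most the right side of~\eqref{eq:rule}.

Suppose a correction raises $v_z$ by $\eta>0$. Just before it, some $S\ni z$ has $-v(S)-\kappa'(S)=\eta$, while all $S'\subseteq S\setminus\{z\}$ satisfy~\eqref{eq:inv}. Since $\kappa'-\kappa$ increases with the set, $F(S)\ge F(S')+\eta$. For $U\not\ni z$, inequality~\eqref{eq:sub} gives
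\[
F(U\cup S)\ge F(U)+F(S)-F(U\cap S)\ge F(U)+\eta .
\]
So sets without $z$ have $F\le\Phi-\eta$, and sets with $z$ lose $\eta$ in the correction. Hence $\Phi$ falls by $\eta$.

Suppose instead that it lowers $v_z$ by $\eta$. Put $F^-(S)=v(S)-\kappa(S)$. In the same way, some $S\ni z$ has $F^-(S)\ge F^-(S')+\eta$ for all $S'\subseteq S\setminus\{z\}$. For $U\ni z$, inequality~\eqref{eq:posi} gives
\[
F(U\setminus S)\ge F(U)+F^-(S)-F^-(S\setminus U)\ge F(U)+\eta .
\]
So the sets that gain $\eta$ had $F\le\Phi-\eta$, and $\Phi$ does not rise.

Total purchases are therefore at most the initial $\Phi$, which proves~\eqref{eq:rule}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:route}}\label{app:route}
We choose flows within the limits $c$ so that the remaining imbalance needs very little line capacity. The parcel rule then handles that imbalance.

Let $0<\delta\le1/100$, to be fixed later, and let $W_i=9\alpha M_i/\delta$. Let $\bar\tau$ be the least power of two with $\delta\bar\tau\min_ec_e\ge W(\I)$. For $\tau=1,2,4,\dots,\bar\tau$ and $S\subseteq\I$, put
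\[
\kappa_\tau(S)=W(S)+\delta\tau\,c(\partial S),
\]
where $\partial S$ is the set of lines leaving $S$.

\textbf{Step 1: Test sets.} For each $\tau$ we construct a family $\mathcal S_\tau$ of $n^{O(1)}$ nonempty sets, each of hop diameter at most $\delta^2\tau$ in the network. Every vector $v$ with $|v(S)|\le\kappa_\tau(S)$ for all $S\in\mathcal S_\tau$ will have the form
\begin{equation}\label{eq:static}
\begin{gathered}
v_i=\beta_i+\sum_jF_{ij},\qquad F_{ij}=-F_{ji},\\
|\beta_i|\le O(\log n)W_i,\qquad |F_e|\le O(\log n)\delta\tau c_e .
\end{gathered}
\end{equation}

We use R\"acke's theorem~\cite{racke} in the following form. A capacitated graph on $r$ vertices has $r^{O(1)}$ cuts such that every zero-sum demand respecting their capacities can be routed within $O(\log r)$ times the edge capacities. These are the cuts of his decomposition trees.

The FRT theorem for the hop metric, with Markov's inequality, gives a random partition into parts of diameter at most $\delta^2\tau$. It cuts each line with probability $O(\log n)/(\delta^2\tau)$. By Carath\'eodory's theorem, we may assume that it takes at most $|\mathcal E|+1$ values.

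In each part, give the internal lines capacities $\delta\tau c_e$. Join each station $i$ to an outside vertex, with capacity $W_i$ plus $\delta\tau$ times the limits of its cut lines. A subset $S$ of the part then has cut capacity $\kappa_\tau(S)$. Let $\mathcal S_\tau$ collect R\"acke's cuts for all parts, each represented by its side without the outside vertex.

Route $v$ in every part, with the outside vertex absorbing the total, and average over the partitions. The mean outside capacity of station $i$ is $W_i+O(c_i\log n/\delta)=O(W_i)$. This gives~\eqref{eq:static}.

\textbf{Step 2: Flows.} Let $a$ be the input, and define the residual $r_i(t)=a_i(t)+\sum_jf_{ij}(t)$. Let $\nu=(\tau,S)$ range over the pairs with $S\in\mathcal S_\tau$. Let $N$ be their number, and write $\kappa_\nu=\kappa_\tau(S)$.

Divide the rounds into consecutive windows of length $\tau$. At round $t$, let $t_\nu$ be the last round before the current window. Set
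\begin{align*}
\hat y_\nu&=\kappa_\nu^{-1}\sum_{t_\nu<s\le t-2-\lfloor\delta^2\tau\rfloor}\ \sum_{i\in S}r_i(s),\\
\omega_\nu&=e^{-19(t-t_\nu)/\tau},\qquad
p_i=\sum_{\nu:\,i\in S}\frac{\omega_\nu\sinh\hat y_\nu}{\kappa_\nu},
\end{align*}
and choose $f_{ij}(t)=c_{ij}\,\mathrm{sign}(p_j-p_i)$.

The difference $p_j-p_i$ involves only sets containing exactly one of $i$ and $j$. All members of such a set are within $\lfloor\delta^2\tau\rfloor+1$ hops of both stations. If residuals are relayed, both stations know $f_{ij}(t)$ before round $t$ begins.

\textbf{Step 3: Potential.} Fix a horizon that is a multiple of $\bar\tau$, extending the input feasibly if necessary. Let $(b^*,f^*)$ be a $(9\alpha M,c)$-feasible schedule for $a$. Put
\[
u_i(t)=\sum_j(f_{ij}-f^*_{ij})(t)=r_i(t)-b_i^*(t)+b_i^*(t-1).
\]
Let $y_\nu$ be the sum of $u$ over $S\times(t_\nu,t]$, divided by $\kappa_\nu$. Define $y_\nu^-$ in the same way without round $t$. Since $c(\partial S)\le\delta W(S)$ and $|b_i^*|\le\delta W_i$,
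\[
|y_\nu-y_\nu^-|\le\min\Big\{2\delta,\frac2{\delta\tau}\Big\},\qquad|\hat y_\nu-y_\nu^-|\le6\delta .
\]
In the second bound, $b^*$ contributes $2\delta$, and the at most $\delta^2\tau+1$ omitted rounds contribute $4\delta$.

Between $y_\nu^-$ and $y_\nu$, the function $\sinh$ differs from $\sinh\hat y_\nu$ by at most $8\delta e^{6\delta}\cosh y_\nu^-\le9\delta\cosh y_\nu^-$. The mean value theorem gives
\[
\cosh y_\nu\le\Big(1+\frac{18}\tau\Big)\cosh y_\nu^-+(y_\nu-y_\nu^-)\sinh\hat y_\nu .
\]
Multiply by $\omega_\nu$ and sum over $\nu$. The last terms add up to
\[
\sum_ip_iu_i=\sum_{ij\in\mathcal E}(p_i-p_j)(f_{ij}-f_{ij}^*)\le0 .
\]
For a pair starting a new window, the weighted first term is at most $1$. So $\Psi(t)=\sum_\nu\omega_\nu\cosh y_\nu$, with $\Psi(0)=0$, satisfies
\[
\Psi(t)\le e^{-1/\bar\tau}\Psi(t-1)+N .
\]
Hence $\Psi\le2N\bar\tau$. Since $\omega_\nu\ge e^{-19}$, every window $I$ of length $\tau$ and every $S\in\mathcal S_\tau$ satisfy
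\begin{equation}\label{eq:window}
|r(S\times I)|\le K\kappa_\tau(S),\qquad K=20+\ln(4N\bar\tau).
\end{equation}

\textbf{Step 4: Feasibility of the residual.} Let $r^{(\tau)}$ be $r$ averaged over windows of length $\tau$. Then
\[
r=r^{(\bar\tau)}+\sum_{\tau<\bar\tau}\big(r^{(\tau)}-r^{(2\tau)}\big).
\]
Put $K'=K\log n$. We show that each term is $(O(K')W,O(K')\delta c)$-feasible.

On a window of length $2\tau$, the difference $r^{(\tau)}-r^{(2\tau)}$ equals $v/\tau$ on the first half and $-v/\tau$ on the second. By~\eqref{eq:window}, $v$ has a representation~\eqref{eq:static} with the bounds multiplied by $K$. Use flows $-F/\tau$ and then $F/\tau$. The battery levels move to $\beta$ and back to zero.

On a window of length $\bar\tau$, represent the total of $r$ in the same way, and use flows $-F/\bar\tau$. Write $\beta=\beta'+\mu W$ with $\beta'(\I)=0$. Routing $\beta'$ on a spanning tree puts $O(K')W(\I)\le O(K')\delta\bar\tau c_e$ on each line, spread over $\bar\tau$ rounds. Store the remainder $\mu W$. Over successive windows, the partial sums of $\mu$ equal $\sum_ib_i^*(t)/W(\I)$, and so lie in $[-\delta,\delta]$.

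Adding these schedules shows that $r$ is $(RW,R\delta c)$-feasible, where $R=O(K'\log\bar\tau)$ does not depend on the input.

\textbf{Step 5: Completion.} Run the rule of Proposition~\ref{prop:parcel}, built for the limits $(RW,R\delta c)$, on input $r$. It makes no trades. Adding its flows to $f$ gives a schedule for $a$ with line limits $(1+2\alpha R\delta)c$ and battery limits $4\alpha RW$.

Take $\delta=\varepsilon/(AL^4)$ for an absolute constant $A\ge100$. By~\eqref{eq:L}, $\log\bar\tau=O(L+\log A)$, so $\alpha R=O(L^2(L+\log A)^2)$. For $A$ large enough, $2\alpha R\delta\le\varepsilon$ and $4\alpha RW_i=O(L^9/\varepsilon)M_i$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the costs
\[
g_{i,t}(x)=\theta_0(x-a_i(t))+(\theta_1-\theta_0)(x-a_i(t))_+
\]
for a $(B,C)$-feasible sequence $a$, so that $\OPT_T\le0$. By~\eqref{eq:dyn}, $\sum_{i,t}(\hat x_i-a_i)$ stays bounded. Up to a bounded term, the online cost is then $(\theta_1-\theta_0)/2$ times the \emph{trade volume} $\sum_{i,t}|\hat x_i-a_i|$.

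It suffices to construct, from any state of the algorithm, a phase of fixed length that forces a fixed positive volume and returns the offline batteries to zero. Repeating it gives a cost linear in $T$.

\textbf{Part (a).} Take the complete binary tree of depth $D$. A subtree rooted at depth $j$ has $n_j=2^{D-j+1}-1$ stations. Choose integers with $\tau_{D-1}\ge3n$ and $\tau_{j-1}\ge\gamma nD\tau_j$. Lines between depths $j$ and $j+1$ have limit $n_{j+1}/\tau_j$, so $C_i\le1$.

Let $v_0$ be the root. In stage $j=0,\dots,D-1$, inject a total of $n_{j+1}$ at $v_j$, evenly over $\tau_j$ slots. Then let $v_{j+1}$ be the child whose subtree has less free space $\sum_i(\beta-\hat b_i)$.

The offline operator stores this injection in the other child's subtree, one unit per station. The line limits allow this, and the subtrees used are disjoint. Repeating all injections with the opposite sign returns its levels to zero.

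Let $F_j$ be the free space in the subtree of $v_j$ when $v_j$ is chosen, and $E_j$ the trade volume in stage $j$. During that stage, at most $\gamma n_j\tau_j/\tau_{j-1}\le1/D$ leaves the subtree, and nothing leaves if $j=0$. Thus
\[
2F_{j+1}\le F_j-n_{j+1}+1/D+E_j .
\]
Multiply by $2^j$ and sum. We have $F_D\ge0$, $F_0\le4\beta2^D$ and $\sum_j2^jn_{j+1}\ge(D-1)2^D$. Hence $\sum_jE_j\ge D-2-4\beta$. This is at least $1$ if $\beta\le(D-3)/4$.

\textbf{Part (b).} Scale so that $C=1$, and let $D=\lfloor\log_2(n/(6k))\rfloor$. A phase has $H=2^D$ slots, numbered from $1$. For an interval $J$ of stations, define
\[
Z(J)=\sum_{i\in J}\Big[\hat b_i(H)+\sum_{t\le H}\big(a_i(t)-\hat x_i(t)\big)\Big].
\]
By~\eqref{eq:dyn}, $Z(J)$ is the initial charge of $J$, plus its total input $a$, plus the net import at its two ends.

Start with zero input and $J=\{1,\dots,4kH\}$. For $\tau=H/2,H/4,\dots,1$, modify the input as follows, maintaining $|J|=8k\tau$. In each slot of $(H-2\tau,H-\tau]$, add one unit at a middle station of $J$ and remove one unit at station $n$. The offline operator sends it directly along the path.

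By slot $H$, news of this change travels at most $2k\tau$ hops. It does not reach the end stations of $J$, so their flows are unchanged. Hence $Z(J)/|J|$ rises by exactly $1/(8k)$. Replace $J$ by its half with the larger $Z$, and continue.

In total, $Z(J)/|J|$ rises by at least $D/(8k)$. For any input, its absolute value is at most $\beta$ plus the trade volume. If $\beta\le D/(32k)$, then either the zero input or the final input forces a volume of at least $D/(32k)$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{qin} J. Qin, Y. Chow, J. Yang, and R. Rajagopal, ``Distributed online modified greedy algorithm for networked storage operation under uncertainty,'' \emph{IEEE Trans. Smart Grid}, vol. 7, 2016.
\bibitem{yan} D. Yan and Y. Chen, ``A distributed online algorithm for promoting energy sharing between EV charging stations,'' arXiv:2204.07911, 2022.
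\bibitem{kanoria} Y. Kanoria, A. Montanari, D. Tse, and B. Zhang, ``Distributed storage for intermittent energy sources: Control design and performance limits,'' arXiv:1110.4441, 2011.
\bibitem{asgari} K. Asgari and M. J. Neely, ``Optimal regret for online storage control via cumulative policies,'' arXiv:2609.21262, 2026.
\bibitem{stars} J. Anunrojwong, A. Kumar, and R. Kumar, ``Trading with the STARS: Algorithm design \& spectrum of fundamental limits for trading with storage,'' arXiv:2610.07285, 2026.
\bibitem{awerbuch} B. Awerbuch and T. Leighton, ``Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks,'' in \emph{Proc. STOC}, 1994.
\bibitem{akk} E. Anshelevich, D. Kempe, and J. Kleinberg, ``Stability of load balancing algorithms in dynamic adversarial systems,'' in \emph{Proc. STOC}, 2002.
\bibitem{dobrev} S. Dobrev, M. Lafond, L. Narayanan, and J. Opatrny, ``Optimal local buffer management for information gathering with adversarial traffic,'' in \emph{Proc. SPAA}, 2017.
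\bibitem{psr17} B. Patt-Shamir and W. Rosenbaum, ``The space requirement of local forwarding on acyclic networks,'' in \emph{Proc. PODC}, 2017.
\bibitem{psr19} B. Patt-Shamir and W. Rosenbaum, ``Space-optimal packet routing on trees,'' in \emph{Proc. INFOCOM}, 2019.
\bibitem{miller} A. Miller, B. Patt-Shamir, and W. Rosenbaum, ``With great speed come small buffers: Space-bandwidth tradeoffs for routing,'' in \emph{Proc. PODC}, 2019.
\bibitem{frt} J. Fakcharoenphol, S. Rao, and K. Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. Syst. Sci.}, vol. 69, 2004.
\bibitem{racke} H. R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{Proc. STOC}, 2008.
\bibitem{ack} Y. Azar, A. Chiplunkar, and H. Kaplan, ``Polylogarithmic bounds on the competitiveness of min-cost perfect matching with delays,'' in \emph{Proc. SODA}, 2017.
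\bibitem{sherman} J. Sherman, ``Nearly maximum flows in nearly linear time,'' in \emph{Proc. FOCS}, 2013.
\bibitem{anr} Y. Azar, J. Naor, and R. Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol. 18, 1995.
\bibitem{gale} D. Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol. 7, 1957.
\end{thebibliography}

\end{document}
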